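\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\sss}{\boldsymbol{s}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\hg}{\widehat{\boldsymbol{g}}}
\newcommand{\PP}{\boldsymbol{P}}
\newcommand{\WW}{\boldsymbol{W}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition*}{Definition}

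\title{\bf On the Vectorized Generalized Richardson Extrapolation Process as Its Order Tends to Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Suppose that $\xx_m\sim\sss+\sum_{i\ge1}\alpha_i\bg_i(m)$ as $m\to\infty$, where the vectors $\bg_i(m)$ are known and, for a fixed vector $\yy$, the ratios $\ip{\yy,\bg_i(m+1)}/\ip{\yy,\bg_i(m)}$ have limits $b_i\ne1$ whose moduli decrease to zero. The vector E-algorithm computes an approximation $\sss_{n,k}$ to $\sss$ from $\xx_n,\ldots,\xx_{n+k}$. Its behavior for fixed $k$ was determined by Sidi. We ask how fast $k$ may grow with $n$.

Let $|b_{i+1}/b_i|$ stay away from $0$ and $1$. Under two conditions of uniformity in $i$, and a lower bound on the angles between consecutive $\bg_i(m)$ whose exponent is sharp, we prove that $\sss_{n,k}\to\sss$ as $k\to\infty$ for all such sequences if and only if $k=O(\sqrt n)$. For scales $\bg_i(m)=b_i^m\ww_i$, $\ip{\yy,\ww_i}=1$, we give an exact criterion without these conditions. In particular, $\sss_{k,k}\to\sss$ for all sequences if and only if all but finitely many $\ww_i$ are the values at $b_i$ of one function analytic at the origin. Finally, we treat absolutely convergent expansions in such scales, with $-\log b_i\sim\kappa i^\mu$, $0<\mu<1$. For regularly spaced exponents and orthogonal $\ww_i$ of moderate size, convergence and divergence are separated by the curve $n=\pi^2k^{1-2\mu}/(4\kappa^2\mu)$.
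\end{abstract}

\medskip\noindent{\bf Mathematics Subject Classification 2020:} 65B05; 65B10; 40A05; 41A05.

\medskip\noindent{\bf Keywords and expressions:} vector E-algorithm; generalized Richardson extrapolation; paths in the extrapolation table; stability; divided differences.

\section{Introduction}
Let $\XX$ be a complex Hilbert space of dimension at least two, its inner product $\ip{\cdot\,,\cdot}$ being linear in the second argument. Fix $\yy\ne\bzero$ in $\XX$ and sequences $\bg_i=\{\bg_i(m)\}_{m=0}^\infty$ in $\XX$, $i=1,2,\ldots$\,. We assume throughout that, for each $i$,
\begin{equation}\label{S1}
b_i(m):=\frac{\ip{\yy,\bg_i(m+1)}}{\ip{\yy,\bg_i(m)}}\to b_i,\qquad
\|\bg_i(m)\|=O(|\ip{\yy,\bg_i(m)}|)\quad\text{as $m\to\infty$},
\end{equation}
where
\begin{equation}\label{S2}
b_i\ne1,\qquad |b_1|>|b_2|>\cdots,\qquad \lim_{i\to\infty}b_i=0.
\end{equation}
These conditions are implied by those of Sidi \cite{Sidi2017}. They give $\|\bg_i(m)\|^{1/m}\to|b_i|$, so the $\bg_i(m)$ form an asymptotic scale. We denote by $\cA$ the class of sequences $\xx=\{\xx_m\}$ for which there are a vector $\sss$ and scalars $\alpha_i$ such that
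\begin{equation}\label{expansion}
\beps_r(m):=\xx_m-\sss-\sum_{i=1}^r\alpha_i\bg_i(m)=o(\|\bg_r(m)\|)\quad\text{as $m\to\infty$},\quad r=1,2,\ldots\ .
\end{equation}

Write $\Delta$ for the forward difference in $m$, and put $\psi_i(m)=\ip{\yy,\Delta\bg_i(m)}$. The {\em vector E-algorithm} of Brezinski \cite{Brez1980} approximates $\sss$ by
\begin{equation}\label{method}
\sss_{n,k}=\xx_n-\sum_{i=1}^k\widetilde\alpha_i\bg_i(n),\quad\text{where}\quad
\sum_{i=1}^k\psi_i(m)\widetilde\alpha_i=\ip{\yy,\Delta\xx_m},\quad n\le m<n+k.
\end{equation}
We say that $\sss_{n,k}$ exists if this system is nonsingular. In that case the transposed system
\begin{equation}\label{weights}
\sum_{p=0}^{k-1}\psi_i(n+p)\,\bgam_p=\bg_i(n),\quad i=1,\ldots,k,
\end{equation}
defines vector weights $\bgam_p=\bgam_p^{(n,k)}$, and
\begin{equation}\label{fnk}
\sss_{n,k}=f_{n,k}(\xx):=\xx_n-\sum_{p=0}^{k-1}\ip{\yy,\Delta\xx_{n+p}}\,\bgam_p.
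\end{equation}
The number $\Gamma_{n,k}=\sum_p\|\bgam_p\|$ measures the sensitivity of $\sss_{n,k}$ to errors in the data. As in \cite{Sidi2017}, a {\em row} of the extrapolation table has $k$ fixed, and so a {\em column} has $n$ fixed.

It is shown in \cite{Sidi2017} that $\sss_{n,k}-\sss=O(\|\bg_{k+1}(n)\|)$ along the $k$th row. Since this bound improves with $k$, one would like to take $k$ as large as the data allow, as is done in Romberg integration. In this work we determine when that is legitimate.

A simple example shows what happens. Let $\XX=\mathbb{C}^2$, $\yy=(1,0)$, and
\begin{equation}\label{example}
\bg_i(m)=4^{-im}\,(1,(-1)^i).
\end{equation}
The first components of the $\sss_{n,k}$ form Romberg's table, which converges however $k$ tends to infinity. The vectors $\sss_{n,k}$, on the other hand, converge for all $\xx\in\cA$ precisely when $k=O(\sqrt n)$. In Section~\ref{sec2} we prove this square root law for a general class of scales. In Section~\ref{sec3} we consider the scales $\bg_i(m)=b_i^m\ww_i$. For these we characterize all convergent paths, and we find a sharp threshold for convergent expansions with closely spaced $b_i$. Section~\ref{sec4} contains examples and a remedy.

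\section{A convergence theory for increasing order}\label{sec2}
The rows of the table have been analyzed by Wimp \cite[Chapter 10]{Wimp}, Matos \cite{Matos}, and Sidi \cite{Sidi2017}; the last of these builds on the scalar theory in \cite{Sidi1990}. For {\em scalar} Richardson extrapolation there is also a classical theory for $k\to\infty$, going back to Laurent \cite{Laurent} and Bulirsch and Stoer \cite{BS}. In particular, if $g_i(m)=b_i^m$ and $\sup_i|b_{i+1}/b_i|<1$, the approximations with $n$ fixed are stable and converge superlinearly; see Sidi \cite[Chapter 1]{SidiBook} and, for the confluent case, \cite{Sidi1997}.\footnote{In these references the sequences with $n$ fixed are called diagonals.} We know of no earlier analysis of the vector process as $k\to\infty$. Theorem~\ref{th1} provides
\begin{enumerate}
\item the exact order of growth of $\log\Gamma_{n,k}$, and
\item a necessary and sufficient condition on $n$ and $k$ for convergence.
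\end{enumerate}

\begin{definition*}
A {\em path} is a sequence of pairs $(n,k)$, at each of which $\sss_{n,k}$ exists, and along which $k\to\infty$. It is {\em admissible} if $\sss_{n,k}\to\sss$ along it for every $\xx\in\cA$.
\end{definition*}

For nonzero vectors we put $\sin\angle(\uu,\vv)=\min_{t\in\mathbb{C}}\|\uu-t\vv\|/\|\uu\|$, which is symmetric in $\uu$ and $\vv$. The letters $C$ and $c$ denote positive constants that are independent of the running indices and may change from line to line.

\begin{theorem}\label{th1}
In addition to \eqref{S1} and \eqref{S2}, assume the following.
\begin{enumerate}
\item[{\rm(A)}] For some $K\ge1$ and $m_0$, we have $0<\|\bg_i(m)\|\le K^i|\ip{\yy,\bg_i(m)}|$ for all $i\ge1$ and $m\ge m_0$.
\item[{\rm(B)}] We have $0<\inf_i|b_{i+1}/b_i|\le\sup_i|b_{i+1}/b_i|<1$, and $b_{i+1}(m)/b_i(m)\to b_{i+1}/b_i$ as $m\to\infty$, uniformly in $i$.
\end{enumerate}
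Then there are integers $n_0$ and $k_0$ with these properties:
\begin{enumerate}
\item For all $n\ge n_0$ and $k\ge1$, $\sss_{n,k}$ exists and $\Gamma_{n,k}\le e^{Ck^2}$.
\item Every path with $k=O(\sqrt n)$ is admissible, and $\|\sss_{n,k}-\sss\|^{1/n}\to0$ along it for every $\xx\in\cA$.
\end{enumerate}
Assume also that, for some $\delta>0$, $0\le a<1$, and $i_0$,
\begin{equation}\label{angle}
\sin\angle(\bg_i(m),\bg_{i+1}(m))\ge\delta\,|b_i|^a,\qquad i\ge i_0,\quad m\ge m_0.
\end{equation}
Then, in addition:
\begin{enumerate}\setcounter{enumi}{2}
\item $\Gamma_{n,k}\ge e^{ck^2}$ for all $n\ge n_0$ and $k\ge k_0$.
\item A path is admissible only if $k=O(\sqrt n)$. On any other path with $n\to\infty$, there is $\xx\in\cA$, with all $\alpha_i$ zero, for which $\limsup\|\sss_{n,k}-\sss\|^{1/n}=\infty$.
\end{enumerate}
\end{theorem}

We need two lemmas. The first is a criterion of Silverman--Toeplitz type, and it uses only \eqref{S1} and \eqref{S2}.

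\begin{lemma}\label{le1}
A path is admissible if and only if $n\to\infty$ along it and, for some $M\ge1$,
\begin{equation}\label{crit}
\|\bgam_p^{(n,k)}\|\le M^{n+p},\quad 0\le p<k,
\end{equation}
at all but finitely many of its points. In that case $\|\sss_{n,k}-\sss\|^{1/n}\to0$ for every $\xx\in\cA$. If $n\to\infty$ and there is no such $M$, then $\limsup\|\sss_{n,k}-\sss\|^{1/n}=\infty$ for some $\xx\in\cA$ with all $\alpha_i$ zero.
\end{lemma}

\begin{proof}
Suppose that $n$ takes the value $n_*$ infinitely often. Let $\xx_{n_*}\neq\bzero$ be orthogonal to $\yy$, and let all other $\xx_m$ vanish. Then $\sss=\bzero$ while $\sss_{n_*,k}=\xx_{n_*}$, so the path is not admissible. From now on let $n\to\infty$.

Assume \eqref{crit}. Given $0<\zeta<1/(2M)$, choose $r$ with $|b_r|<\zeta$, so that $\|\beps_r(m)\|\le C\zeta^m$. For $k\ge r$, \eqref{weights} and \eqref{fnk} give $\sss_{n,k}-\sss=f_{n,k}(\beps_r)$. Hence
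\[
\|\sss_{n,k}-\sss\|\le C\sum_{p\ge0}(M\zeta)^{n+p}\le 2C(M\zeta)^n,
\]
and $\zeta$ can be taken arbitrarily small.

Now assume that \eqref{crit} fails for every $M$. The scalar sequences $\xi$ with $|\xi_m|^{1/m}\to0$ form a Fr\'echet space under the norms $\sup_mR^m|\xi_m|$, $R=1,2,\ldots$\,. Define $T_{n,k}\xi=\sum_p\xi_{n+p}\bgam_p$ on this space. If, for some positive integer $L$, the maps $L^{-n}T_{n,k}$ along the path were equicontinuous, we would have $\|\bgam_p\|\le CL^nR^{n+p}$ for some $R$, and \eqref{crit} would hold. By the Banach--Steinhaus theorem, therefore, the $\xi$ for which $L^{-n}T_{n,k}\xi$ is bounded form a meager set, for each $L$. By Baire's theorem, some $\xi$ satisfies $\limsup\|T_{n,k}\xi\|^{1/n}=\infty$. Put
\[
\xx_m=-\frac{\yy}{\|\yy\|^2}\sum_{l\ge m}\xi_l .
\]
Then $\|\xx_m\|^{1/m}\to0$, so \eqref{expansion} holds with $\sss=\bzero$ and all $\alpha_i=0$. Moreover $\sss_{n,k}=\xx_n-T_{n,k}\xi$.
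\end{proof}

For the rest of this section we assume (A) and (B). By (B), $|b_i(m)|$ is bounded, for all large $m$, by a fixed decreasing geometric sequence in $i$. Hence $b_i(m)\to b_i$ uniformly in $i$. Also $\inf_i|b_i-1|>0$ and $\psi_i(m)=(b_i(m)-1)\ip{\yy,\bg_i(m)}$. For all large $m$ and all $i$ we can therefore define
\[
\hg_i(m)=\frac{\bg_i(m)}{\psi_i(m)},\qquad
\beta_i(m)=\frac{\psi_i(m+1)}{\psi_i(m)}=b_i(m)\,\frac{b_i(m+1)-1}{b_i(m)-1},
\]
and we have
\begin{equation}\label{unif}
\eps_n:=\sup_{i\ge1,\ m\ge n}\bigg|\frac{\beta_{i+1}(m)}{\beta_i(m)}-\frac{b_{i+1}}{b_i}\bigg|\to0\quad\text{as $n\to\infty$}.
\end{equation}
It follows that there are $0<\omega<\theta<1$ such that, for all large $m$ and all $i$,
\begin{equation}\label{basic}
\omega\le\bigg|\frac{\beta_{i+1}(m)}{\beta_i(m)}\bigg|\le\theta,\qquad
c\,\omega^i\le|\beta_i(m)|\le C\theta^i,\qquad c\le\|\hg_i(m)\|\le CK^i.
\end{equation}
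The last lower bound comes from $\ip{\yy,\hg_i(m)}=1/(b_i(m)-1)$. The first two estimates also hold for the limits $b_i$. With $n$ understood, put
\[
\eta_{i,p}=\prod_{r=0}^{p-1}\beta_i(n+r),\qquad \sigma_{h,p}=\prod_{r=0}^{p-1}\beta_{h-r}(n+r)\quad(p<h).
\]
Then \eqref{weights} becomes
\begin{equation}\label{weights2}
\sum_{p=0}^{k-1}\eta_{i,p}\,\bgam_p=\hg_i(n),\quad i=1,\ldots,k.
\end{equation}
For fixed $k$, this system is compared in \cite{Sidi1990,Sidi2017} with its Vandermonde limit. The next lemma rescales it so that the comparison is uniform in the size of the system.

\begin{lemma}\label{le2}
There are $n_0$ and $C$ such that, for all $n\ge n_0$, $h\ge1$, and $\cc_1,\ldots,\cc_h\in\XX$, the system $\sum_{p<h}\eta_{i,p}\zz_p=\cc_i$, $1\le i\le h$, has a unique solution, and
\[
\sum_{p=0}^{h-1}|\sigma_{h,p}|\,\|\zz_p\|\le C\max_{1\le i\le h}\theta^{(h-i)^2/2-(h-i)}\,\|\cc_i\|.
\]
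\end{lemma}

\begin{proof}
For $1\le i,l,q\le h$, let $t_{i,l}=\beta_i(n+h-l)/\beta_l(n+h-l)$ and $\uu_q=\sigma_{h,h-q}\zz_{h-q}$. The coefficient of $\uu_q$ in the $i$th equation is $\prod_{l=q+1}^ht_{i,l}$. Dividing this equation by $\prod_{l=i+1}^ht_{i,l}$, we obtain
\begin{equation}\label{scaled}
\sum_{q=1}^hA_{i,q}\uu_q=A_{i,h}\cc_i,\qquad
A_{i,q}=\begin{cases}\prod_{l=q+1}^it_{i,l},&q\le i,\\[2pt] \prod_{l=i+1}^qt_{i,l}^{-1},&q\ge i.\end{cases}
\end{equation}
In both cases $A_{i,q}$ is a product of $\nu=(q-i)(q-i+1)/2$ quotients of the form $\beta_{j+1}(m)/\beta_j(m)$ with $m\ge n$. Let $B$ be the matrix obtained from $A$ on replacing each $\beta_j(m)$ by $b_j$. By \eqref{unif} and \eqref{basic},
\begin{equation}\label{entries}
|A_{i,q}|\le\theta^\nu,\qquad |A_{i,q}-B_{i,q}|\le\eps_n\,\nu\,\theta^{\nu-1}.
\end{equation}
Give $\XX^h$ the norm $\|\uu\|_*=\max_q\theta^{(q-h)/2}\|\uu_q\|$. A scalar matrix $H$ then has operator norm $\|H\|_*\le\max_i\sum_q|H_{i,q}|\theta^{(i-q)/2}$. Thus \eqref{entries} gives $\|A-B\|_*\le C\eps_n$, with $C$ independent of $h$.

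The matrix $B$ is a scaled Vandermonde matrix. Lagrange's formula gives
\[
(B^{-1})_{q,i}=(-1)^{q-1}\,\frac{e_{q-1}^{(i)}}{\prod_{l\ne i}(b_i-b_l)}\ \prod_{l>q}b_l\ \prod_{l>i}\frac{b_i}{b_l},
\]
where $l$ ranges over $1,\ldots,h$ and $e_j^{(i)}$ is the $j$th elementary symmetric function of the $b_l$ with $l\ne i$. Let $\Pi=\prod_{j\ge1}(1-\theta^j)$. Then
\[
\prod_{l\ne i}|b_i-b_l|\ge\Pi^2\,|b_1\cdots b_{i-1}|\,|b_i|^{h-i}.
\]
Further, $|e_{q-1}^{(i)}|$ is at most the modulus of its largest term multiplied by
\[
\sum_{0\le r_1\le\cdots\le r_{q-1}}\theta^{r_1+\cdots+r_{q-1}}\le\Pi^{-1}.
\]
That term is $b_1\cdots b_{q-1}$ if $q\le i$, and $b_1\cdots b_q/b_i$ if $q>i$. Consequently,
\[
|(B^{-1})_{q,i}|\le\frac{|b_i|\,|e_{q-1}^{(i)}|}{\Pi^2\,|b_1\cdots b_q|}\le\Pi^{-3}\min\{1,\theta^{i-q}\},
\qquad \|B^{-1}\|_*\le\frac{2\,\Pi^{-3}}{1-\sqrt\theta}.
\]
Hence $A$ is invertible and $\|A^{-1}\|_*\le C$ for $n\ge n_0$, with $n_0$ and $C$ independent of $h$. The lemma now follows from \eqref{scaled}, because $\sum_q\|\uu_q\|\le C\|\uu\|_*$ and, by \eqref{entries},
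\[
\theta^{(i-h)/2}|A_{i,h}|\le\theta^{(h-i)^2/2}\le\theta^{(h-i)^2/2-(h-i)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
{\em Proof of part 1:} Apply Lemma~\ref{le2} to \eqref{weights2}, with $h=k$. By \eqref{basic}, the right-hand sides have norm at most $CK^k$, and $|\sigma_{k,p}|\ge(c\,\omega^k)^p\ge e^{-Ck^2}$.

\medskip\noindent{\em Proof of part 2:} If $k^2=O(n)$ on a path, then $n\to\infty$, and part 1 gives $\Gamma_{n,k}\le M^n$ eventually, for some $M$. Now apply Lemma~\ref{le1}.

\medskip\noindent{\em Proof of part 3:} The idea is that, if $\Gamma_{n,k}$ is small, the first few equations of \eqref{weights2} control the leading weights, and two later equations then force two consecutive $\hg_i(n)$ to be almost equal.

Fix $0<\eps<1/2$ so small that
\begin{equation}\label{epschoice}
\omega^{-3\eps}\theta^{1-a}<1 .
\end{equation}
By \eqref{unif}, we can increase $n_0$ so that $n_0\ge m_0$ and
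\begin{equation}\label{close}
|\beta_{l+1}(n)/\beta_l(n)|\le\omega^{-\eps}\,|b_{l+1}/b_l|,\qquad l\ge1,\quad n\ge n_0.
\end{equation}
Given $n\ge n_0$ and $k$, choose $j\in\{1,\ldots,k\}$ to maximize $\theta^{-\eps j}\|\hg_j(n)\|$, and put $G=\|\hg_j(n)\|$. Then
\begin{equation}\label{record}
\|\hg_i(n)\|\le\theta^{-\eps j}G,\quad 1\le i\le j.
\end{equation}
Comparing $j$ with $k$ and using \eqref{basic}, we get $c\,\theta^{-\eps k}\le C(K\theta^{-\eps})^j$. Thus $j\ge ck$ for all large $k$, uniformly in $n$. Let $h=\lceil\eps j\rceil$, so that $ck\le h\le j-1$ for all large $k$.

Split \eqref{weights2} as
\begin{equation}\label{split}
\sum_{p=0}^{h-1}\eta_{i,p}\bgam_p=\hg_i(n)-\vv_i,\qquad \vv_i=\sum_{p=h}^{k-1}\eta_{i,p}\bgam_p .
\end{equation}
Since $|\eta_{i,p}|\le(C\theta^i)^p$, we have $\|\vv_i\|\le C^k\theta^{ih}\,\Gamma_{n,k}$. We apply Lemma~\ref{le2} to the equations \eqref{split} with $i\le h$. In view of \eqref{record} and the inequality $(h-i)^2/2+ih\ge h^2/2$, this gives
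\begin{equation}\label{low}
\sum_{p=0}^{h-1}|\sigma_{h,p}|\,\|\bgam_p\|\le C\theta^{-\eps j}G+C^k\theta^{h^2/2}\,\Gamma_{n,k}.
\end{equation}

Now let $i\in\{j-1,j\}$ and $1\le p<h$. As $i\ge h$, every factor in the product
$\eta_{i,p}/\sigma_{h,p}=\prod_{r<p}\beta_i(n+r)/\beta_{h-r}(n+r)$ has modulus at most $1$. Keeping only the factor with $r=0$, and using \eqref{close} and \eqref{basic}, we obtain
\[
|\eta_{i,p}/\sigma_{h,p}|\le\min\{1,\ C\omega^{-2\eps j}|b_{j-1}|\}.
\]
We insert this and \eqref{low} in \eqref{split}. Since $\eta_{i,0}=1$ and $\omega<\theta$, the result is
\[
\|\hg_i(n)-\bgam_0\|\le C\omega^{-3\eps j}|b_{j-1}|\,G+C^k\theta^{h^2/2}\,\Gamma_{n,k},\quad i=j-1,j.
\]
Together with \eqref{angle}, this yields
\[
\delta|b_{j-1}|^aG\le\|\hg_j(n)-\hg_{j-1}(n)\|\le C\omega^{-3\eps j}|b_{j-1}|\,G+C^k\theta^{h^2/2}\,\Gamma_{n,k}.
\]
We have $|b_{j-1}|^{1-a}\le C\theta^{(1-a)j}$. By \eqref{epschoice}, the first term on the right is therefore less than half of the left side when $k$ is large. The left side is at least $c\,\omega^k$. Hence $\Gamma_{n,k}\ge C^{-k}\theta^{-h^2/2}$, and part 3 follows because $h\ge ck$.

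\medskip\noindent{\em Proof of part 4:} On an admissible path, Lemma~\ref{le1} and part 3 show that $n\to\infty$ and that $e^{ck^2}\le kM^{n+k}$ eventually. Thus $k^2=O(n)$. The remaining assertion is the last statement of Lemma~\ref{le1}.
\end{proof}

\section{Further results for geometric scales}\label{sec3}
In this section
\begin{equation}\label{geom}
\bg_i(m)=b_i^m\ww_i,\qquad \ip{\yy,\ww_i}=1,
\end{equation}
with the $b_i$ as in \eqref{S2}. The second condition is only a normalization. We do not assume (A), (B), or \eqref{angle}.

Put $\hg_i=\ww_i/(b_i-1)$. Equations \eqref{weights} say that $\PP_k(z)=\sum_{p<k}\bgam_pz^p$ satisfies $\PP_k(b_i)=\hg_i$, $1\le i\le k$. Thus all the $\sss_{n,k}$ exist, and the weights do not depend on $n$. In Newton's form,
\begin{equation}\label{newton}
\PP_k(z)=\sum_{j=1}^k\dd_j\prod_{l<j}(z-b_l),\qquad \dd_j=\hg[b_1,\ldots,b_j],
\end{equation}
where the brackets denote divided differences of the data $b_i\mapsto\hg_i$. These vectors already occur in the theory of the rows: the determinant $\widehat{\boldsymbol h}_{k,k+1}$ that gives the leading error term in \cite{Sidi2017} equals $\dd_{k+1}\prod_{1\le i<j\le k+1}(b_j-b_i)$. The next theorem shows that their growth decides the admissibility of every path.

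The proof uses two classical ideas. One is the relation between analyticity and Newton series with convergent nodes, which goes back to Bendixson \cite{Bendixson}. The other is the counting of zeros by means of a random hyperplane; see Edelman and Kostlan \cite{EK}.

\begin{theorem}\label{th2}
For the scale \eqref{geom}, the following are true:
\begin{enumerate}
\item A path is admissible if and only if $n\to\infty$ along it and, for some $M\ge1$,
\begin{equation}\label{crit2}
\|\dd_j\|\le M^{n+j},\quad 1\le j\le k,
\end{equation}
at all but finitely many of its points.
\item These three statements are equivalent:
\begin{enumerate}
\item The path $n=k$ is admissible.
\item Every path with $n\to\infty$ is admissible.
\item There is an $\XX$-valued function, analytic at $0$, whose value at $b_i$ is $\ww_i$ for all large $i$.
\end{enumerate}
\item Let $b_i=e^{-\lambda_i}$, where $\lambda_i>0$ and $\lambda_{2i}=O(\lambda_i)$, and let $\inf_i\sin\angle(\ww_i,\ww_{i+1})>0$. Then every admissible path satisfies
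\begin{equation}\label{law}
k\lambda_k=O(n).
\end{equation}
If, in addition, $\|\ww_i\|+(b_i-b_{i+1})^{-1}\le e^{C\lambda_i}$ for all $i$, then every path that satisfies \eqref{law} is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with an estimate. Fix $r>0$ and $l_0\ge1$ such that $|b_l|\le r/2$ for $l>l_0$. Suppose that $\WW$ is analytic on $|z|\le r$, that $\|\WW\|\le H$ there with $H\ge1$, and that $\WW(b_i)=\hg_i$ for $l_0<i\le k$. We claim that
\begin{equation}\label{dd}
\|\hg[b_l,\ldots,b_j]\|\le CHR^{\,j-l},\quad 1\le l\le j\le k,
\end{equation}
with $C$ and $R$ independent of $\WW$, $H$, and $k$. Let $\delta_0=\min_{l\le l_0}(|b_l|-|b_{l+1}|)$, and take $R=\max\{2/r,2/\delta_0\}$ and $C=\max\{2,\|\hg_1\|,\ldots,\|\hg_{l_0}\|\}$. For $l>l_0$, Hermite's contour integral over $|z|=r$ gives the bound $2H(2/r)^{j-l}$. For $l\le l_0$, the claim is clear when $j=l$. It follows for $j>l$ by induction on $j-l$, from the recursion for divided differences, because $|b_j-b_l|\ge\delta_0$.

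We also note that, since $b_l\to0$, for each $r>0$ there is $C$ with
\begin{equation}\label{prod}
\prod_{l<j}|z-b_l|\le C(2r)^j,\qquad |z|\le r,\quad j\ge1.
\end{equation}

\noindent{\em Proof of part 1:} By Lemma~\ref{le1}, it suffices to show that \eqref{crit} and \eqref{crit2} are equivalent for $n\ge1$, up to a change of $M$. If \eqref{crit} holds, then $\|\PP_k\|\le2M^n$ on $|z|\le1/(2M)$, and \eqref{dd} with $\WW=\PP_k$ gives $\|\dd_j\|\le CM^nR^{j-1}$. If \eqref{crit2} holds, then \eqref{newton} and \eqref{prod} give $\|\PP_k\|\le CM^n$ on $|z|\le1/(4M)$, and Cauchy's estimate gives $\|\bgam_p\|\le CM^n(4M)^p$.

\medskip\noindent{\em Proof of part 2:} In (c) we may replace $\ww_i$ by $\hg_i$, since $z-1$ does not vanish at the origin. If (a) holds, then $\|\dd_k\|\le M^{2k}$ for large $k$. By \eqref{prod}, the $\PP_k$ then converge uniformly on $|z|\le1/(4M^2)$. Their limit equals $\hg_i$ at each $b_i$ in this disk, which proves (c). If (c) holds, then \eqref{dd} gives $\|\dd_j\|\le CR^j$ for all $j$, and (b) follows from part 1. Finally, (b) contains (a).

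\medskip\noindent{\em Proof of part 3:} Let $\delta=\inf_i\sin\angle(\ww_i,\ww_{i+1})$. In this part we measure angles between vectors in the real inner product $\operatorname{Re}\ip{\cdot\,,\cdot}$. The angle between $\hg_i$ and $\hg_{i+1}$ is at least $\delta$, and $\|\hg_i\|\ge1/\|\yy\|$. For large $k$, put
\[
j=\lfloor\delta(k-1)/(2\pi)\rfloor,\qquad E=\max_{i\le k}\|\hg_i-\PP_j(b_i)\|.
\]
We claim that $E\ge\sin(\delta/4)/\|\yy\|$. Otherwise the vectors $\PP_j(b_1),\ldots,\PP_j(b_k)$ are nonzero, and consecutive ones form angles of at least $\delta/2$. Choose $\uu$ uniformly on the unit sphere of their real span. For each $i<k$, the real polynomial $t\mapsto\operatorname{Re}\ip{\uu,\PP_j(t)}$ has opposite signs at $b_i$ and $b_{i+1}$ with probability at least $\delta/(2\pi)$. So it has at least $j$ sign changes for some $\uu$. Its degree is less than $j$, and this contradiction proves the claim.

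On an admissible path, \eqref{newton} and \eqref{crit2} give, for large $k$,
\[
E\le\sum_{l=j+1}^kM^{n+l}\,b_1\cdots b_{l-1}\le2M^{n+j+1}\,b_1\cdots b_j .
\]
Here we used that $|b_i-b_l|\le b_l$ for $l<i$, and that $Mb_{j+1}\le1/2$ eventually. Therefore $\lambda_1+\cdots+\lambda_j=O(n+j)$. As $\lambda_i\to\infty$, this sum is in fact $O(n)$. It is also at least $(j/2)\lambda_{\lceil j/2\rceil}\ge ck\lambda_k$, and \eqref{law} follows.

Under the additional hypothesis we have, for $j\le k$,
\[
\|\dd_j\|\le\sum_{i\le j}\|\hg_i\|\prod_{l\le j,\ l\ne i}|b_i-b_l|^{-1}\le e^{Ck\lambda_k},
\]
so \eqref{law} implies both $n\to\infty$ and \eqref{crit2}.
\end{proof}

By Lemma~\ref{le1}, no column is ever admissible. A column may still converge on the subclass $\cA_0\subset\cA$ of sequences that are represented by their expansions,
\[
\xx_m=\sss+\sum_{i=1}^\infty\alpha_ib_i^m\ww_i\quad(m\ge0),\qquad \sum_{i=1}^\infty|\alpha_i|\,\|\ww_i\|<\infty .
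\]
Such sequences arise from linear fixed-point iterations. When the $b_i$ are closely spaced, there is a threshold even for this class, and it can be computed exactly. For the divergence statement we use the condition
\begin{equation}\label{alt}
\bigg\|\sum_{j=1}^k(-1)^jt_j\ww_j\bigg\|\ge c\,\max_{j\le k}t_j\quad\text{for all $k$ and all $t_1,\ldots,t_k\ge0$}.
\end{equation}
It holds if the $\ww_i$ are mutually orthogonal, and also if they alternate between two linearly independent vectors.

\begin{theorem}\label{th3}
In \eqref{geom}, let $b_i=e^{-\lambda_i}$ with $\lambda_i>0$, and suppose that
\[
\lambda_i\sim\kappa\,i^\mu\quad\text{and}\quad\log\|\ww_i\|=o(\lambda_i)\quad\text{as $i\to\infty$};\qquad \kappa>0,\quad 0<\mu<1.
\]
Let $n_1,n_2,\ldots$ be positive integers with $n_kk^{2\mu-1}\to\chi\in[0,\infty]$, and put
\[
\chi_*=\frac{\pi^2}{4\kappa^2\mu}.
\]
\begin{enumerate}
\item If $\chi>\chi_*$ and $\lambda_{i+1}-\lambda_i\sim\kappa\mu\,i^{\mu-1}$, then $\lim_{k\to\infty}\sss_{n_k,k}=\sss$ for every $\xx\in\cA_0$.
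\item If $\chi<\chi_*$ and \eqref{alt} holds, then $\{\sss_{n_k,k}\}_{k=1}^\infty$ is unbounded for some $\xx\in\cA_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell_{k,j}$ be the Lagrange polynomials for the nodes $b_1,\ldots,b_k$. For $\xx\in\cA_0$, \eqref{fnk} gives $\sss_{n,k}-\sss=\sum_{i>k}\alpha_if_{n,k}(\bg_i)$, where
\begin{equation}\label{fg}
f_{n,k}(\bg_i)=b_i^n\bigg[\ww_i-\sum_{j=1}^k\frac{1-b_i}{1-b_j}\,\ell_{k,j}(b_i)\,\ww_j\bigg].
\end{equation}
Put $Q_k=\sup_{i>k}\|f_{n_k,k}(\bg_i)\|/\|\ww_i\|$. This is the norm of the map $\{\alpha_i\}\mapsto\sss_{n_k,k}-\sss$ with respect to $\sum_i|\alpha_i|\|\ww_i\|$. If the $Q_k$ are bounded, the error is $O(\sum_{i>k}|\alpha_i|\|\ww_i\|)$ and tends to zero. If they are not, the error is unbounded for some $\xx\in\cA_0$, by the uniform boundedness principle. So we must decide whether the $Q_k$ are bounded.

With $F(t)=-\log|1-e^t|$, we have
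\begin{equation}\label{ell}
\ell_{k,j}(b_i)=(-1)^{k-j}\exp\bigg[\sum_{l\le k,\ l\ne j}F(\lambda_l-\lambda_j)\bigg]\prod_{l\le k,\ l\ne j}\bigg(1-\frac{b_i}{b_l}\bigg),
\end{equation}
and the last product lies in $(0,1]$ when $i>k$. Now $F(t)\ge0$ exactly when $t\le\log2$. On each of the half-lines $t<0$ and $t>0$, the function $F_+=\max\{F,0\}$ is convex and is nonincreasing in $|t|$. Moreover,
\[
\int_{-\infty}^\infty F_+(t)\,dt=-\int_0^1\frac{\log(1-v)}{v}\,dv-\int_0^1\frac{\log v}{1+v}\,dv=\frac{\pi^2}6+\frac{\pi^2}{12}=\frac{\pi^2}4 .
\]
Define
\[
S_j=\sum_{l\ge1,\ l\ne j}F_+(\lambda_l-\lambda_j),\qquad \rho_j=\frac{j^{1-\mu}}{\kappa\mu}.
\]
Then $\rho_j$ increases to infinity, and
\begin{equation}\label{compare}
\lim_{k\to\infty}\frac{n_k\lambda_k}{\rho_k}=\frac{\pi^2}{4}\,\frac{\chi}{\chi_*}.
\end{equation}

\noindent{\em Proof of part 1:} Fix $0<\eps<1$. For large $j$ and $|l-j|\le\eps j$, the spacing hypothesis gives $|\lambda_l-\lambda_j|\ge|l-j|/((1+\eps)\rho_j)$. By comparison with the integral of $F_+$, these $l$ contribute at most $(1+\eps)\rho_j\pi^2/4$ to $S_j$. The remaining $l$ satisfy $|\lambda_l-\lambda_j|\ge cj^\mu$, so for large $j$ they contribute at most $jF(-cj^\mu)=o(1)$. Since $\eps$ is arbitrary, $\max_{j\le k}S_j\le(\pi^2/4+o(1))\rho_k$. Using \eqref{fg}, \eqref{ell}, and $\|\ww_i\|\ge1/\|\yy\|$, we find
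\[
Q_k\le1+Ck\exp\big[-n_k\lambda_k+(\pi^2/4+o(1))\rho_k+o(\lambda_k)\big].
\]
By \eqref{compare}, and because $n_k\ge1$, the exponent is at most $-c\lambda_k$ for large $k$. Hence the $Q_k$ are bounded.

\medskip\noindent{\em Proof of part 2:} We first show, without any spacing hypothesis, that
\begin{equation}\label{energy}
\limsup_{j\to\infty}S_j/\rho_j\ge\pi^2/4 .
\end{equation}
The function $\Phi(t)=[F_+(t)+F_+(-t)]/2$ is convex on $(0,\infty)$ and vanishes at infinity. As in P\'olya's criterion for positive definiteness, we can therefore write $\Phi(t)=\int_0^\infty(u-t)_+\,d\nu(u)$ for $t>0$, with a measure $\nu\ge0$. Integration in $t$ gives $\int u^2\,d\nu(u)=\pi^2/4$.

Fix $\eps>0$ and let $I=\{j:N<j\le(1+\eps)N\}$. Since $(1+\eps)^\mu-1<\mu\eps$, the $\lambda_j$ with $j\in I$ lie, for large $N$, in an interval of length $T=\eps N/\rho_N$. For $u>0$, apply the Cauchy--Schwarz inequality to the sum of the indicator functions of the intervals $[\lambda_j,\lambda_j+u]$, $j\in I$. This gives
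\[
\sum_{j,l\in I}(u-|\lambda_l-\lambda_j|)_+\ge\frac{|I|^2u^2}{T+u}.
\]
On removing the terms with $l=j$, we obtain
\[
\frac1{|I|\,\rho_N}\sum_{j,l\in I,\ l\ne j}(u-|\lambda_l-\lambda_j|)_+\ge\frac{|I|\,u^2}{\rho_N(T+u)}-\frac u{\rho_N}\to u^2\quad\text{as $N\to\infty$}.
\]
By symmetry, $\sum_{j\in I}S_j\ge\sum_{j,l\in I,\,l\ne j}\Phi(|\lambda_l-\lambda_j|)$. Integrating with respect to $\nu$ and using Fatou's lemma, we conclude that $\max_{j\in I}S_j\ge(\pi^2/4-o(1))\rho_N$. As $\rho_j\le(1+\eps)\rho_N$ on $I$ and $\eps$ is arbitrary, \eqref{energy} follows.

Let $j\to\infty$ through indices with $S_j\ge(\pi^2/4-o(1))\rho_j$. Choose $\eps>0$ with $(1+\eps)\chi<\chi_*$, and put
\[
k=\max\{l:\lambda_l\le\lambda_j+\log2\},\qquad i=\lceil(1+\eps)k\rceil .
\]
Then $k\sim j$, and the sum in \eqref{ell} is exactly $S_j$. The product in \eqref{ell} tends to $1$, since $kb_i/b_k\to0$. Also $\lambda_i\le(1+\eps)\lambda_k$ eventually. By \eqref{compare} we have $\lambda_k=O(\rho_k)$, and so $\log\|\ww_i\|=o(\rho_k)$. The coefficients in the sum in \eqref{fg} alternate in sign, so \eqref{alt} applies and gives
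\[
Q_k+1\ge\frac{c\,b_i^{n_k}e^{S_j}}{\|\ww_i\|}\ge\exp\bigg[\frac{\pi^2}4\Big(1-(1+\eps)\frac\chi{\chi_*}-o(1)\Big)\rho_k\bigg].
\]
The right side tends to infinity.
\end{proof}

\section{Remarks on the convergence theory}\label{sec4}
\begin{enumerate}
\item Theorem~\ref{th1} covers many scales that are not geometric. Let $\ip{\yy,\ww_i(m)}=1$ and $\|\ww_i(m)\|\le K^i$. Then (A) and (B) hold for
\[
\bg_i(m)=t_m^{\tau_i}\,\ww_i(m),\qquad t_m>0,\quad \lim_{m\to\infty}t_{m+1}/t_m\in(0,1),
\]
provided that $\operatorname{Re}\tau_1>0$, the differences $\tau_{i+1}-\tau_i$ are bounded, and their real parts have a positive lower bound. The vectors $\ww_i(m)$ need not converge as $m\to\infty$.

\item The restriction $a<1$ in \eqref{angle} cannot be relaxed to $a\le1$. With $\yy=(1,0)$, the scale $\bg_i(m)=4^{-im}(1,4^{-i})$ satisfies (A), (B), and \eqref{angle} with $a=1$. By part 2 of Theorem~\ref{th2}, every path with $n\to\infty$ is admissible for it.

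\item For the scale \eqref{geom}, $\ip{\yy,\dd_k}$ is a divided difference of $1/(z-1)$ and equals $-\prod_{l\le k}(1-b_l)^{-1}$. This cancellation explains why the scalar process shows no such restriction. It need not occur in the directions orthogonal to $\yy$. In example \eqref{example}, all terms in the second component of $\dd_k=\sum_i\hg_i/\prod_{l\ne i}(b_i-b_l)$ have the same sign. The term $i=k$ alone gives
\[
\Gamma_{n,k}\ge\|\dd_k\|\ge(b_1\cdots b_{k-1})^{-1}=2^{k(k-1)},
\]
which exceeds $10^{16}$ already for $k=8$.

\item Suppose that the $\ww_i$ are bounded and that $\inf_i\sin\angle(\ww_i,\ww_{i+1})>0$. By part 3 of Theorem~\ref{th2}, the admissible paths for $b_i=\exp(-i^\mu)$, $\mu>0$, are those with $k=O(n^{1/(1+\mu)})$. For $b_i=(i+1)^{-p}$, $p>0$, they are those with $k\log k=O(n)$.

\item Under the hypotheses on the scale in both parts of Theorem~\ref{th3}, the columns $n\ge1$ all converge on $\cA_0$ if $\mu>1/2$, and each of them diverges for some $\xx\in\cA_0$ if $\mu<1/2$. For $\mu=1/2$ the transition is at $n=\pi^2/(2\kappa^2)$. For instance, let $\yy=(1,0)$ and $\bg_i(m)=e^{-m\sqrt i}(1,(-1)^i)$. Then every column with $n\ge5$ converges on $\cA_0$, and the columns $n=1,2,3,4$ do not. We have not decided the case $\chi=\chi_*$.

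\item Part 2 of Theorem~\ref{th3} needs only the leading asymptotics of the $\lambda_i$, so it can be combined with Weyl's law. Consider the Dirichlet heat equation on a bounded domain $\Omega\subset\mathbb{R}^D$ with simple eigenvalues $\Lambda_i$, sampled at the times $m\tau$, so that $\lambda_i=\tau\Lambda_i$ and $\mu=2/D$. Let the Fourier coefficients $y_i$ of $\yy$ be nonzero, with $\log|y_i|=o(\Lambda_i)$. If $D\ge5$, each column $n\ge1$ diverges for some initial temperature. If $D=4$, then $\kappa^2=32\pi^2\tau^2/|\Omega|$, and the same is true of the columns with $1\le n<|\Omega|/(64\tau^2)$. For the related problem of recovering a temperature from time samples, see Gilliam and Martin \cite{GM} and DeVore and Zuazua \cite{DZ}.

\item For the scale \eqref{geom} with $|b_{i+1}/b_i|\le\theta<1$ and $\|\ww_i\|\le K^i$, the restriction on $k$ can be removed at no extra cost. Keep the $\widetilde\alpha_i$ of \eqref{method}, but correct the last vector instead of the first:
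\[
\sss^*_{n,k}=\xx_{n+k}-\sum_{i=1}^k\widetilde\alpha_i\bg_i(n+k).
\]
This is analogous to passing from the first to the second topological Shanks transformation; see \cite{BRZ}. For scalar sequences it changes nothing. For vector sequences, $\sss^*_{n,k}-\sss=O(\zeta^{n+k})$ along {\em every} path, for all $\xx\in\cA$ and all $0<\zeta<1$. To see this, choose $r$ with $|b_r|<\zeta$. For $k\ge r$ the error is unchanged if we replace $\xx$ by $\beps_r$ and $\sss$ by $\bzero$, so we may assume that $\|\xx_m\|\le C\zeta^m$. Solving \eqref{method} by Lagrange's formula, we then get
\[
\|\widetilde\alpha_i\bg_i(n+k)\|\le C\zeta^n\,\|\hg_i\|\,|b_i|^k\prod_{l\le k,\ l\ne i}\frac{\zeta+|b_l|}{|b_i-b_l|}
\le C\zeta^{n+k}K^i\theta^{i(i-1)/2},
\]
and the right side is summable over $i$.
\end{enumerate}

\end{document}
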